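# Estimating the Variance of a Single Brownian Path in Gaussian Noise: Optimal Rates and the Price of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract:** One Brownian path $\sigma W$ is observed at the times $i/n$ with Gaussian errors of variance $\tau^2$. The efficiency bound $8\tau\sigma^3n^{-1/2}$ for estimating $\sigma^2$ averages over the path. We hold the path fixed, average over the noise only, and study the almost sure upper limit of the risk. With $L=\log\log n$, the optimal order is $n^{-1/2}L^{3/4}$, and we determine its constant within a factor $1.25$. The spectral estimator of Cai, Munk and Schmidt-Hieber has the larger value $10\tau\sigma^3n^{-1/2}L$. No estimator with ordinary mean squared error $O(n^{-1/2})$ reaches the optimal order. The best value for such estimators is exactly $(32/\sqrt3)\,\tau\sigma^3n^{-1/2}L^{3/4}(\log L)^{1/4}$, and an explicit efficient estimator attains it. We also find the exact width of equal-tailed confidence bounds that are valid given the path, for error levels that are fixed or decay at most polynomially. Upper bounds hold for all $\sigma,\tau>0$. Lower bounds hold for every estimator and Lebesgue-almost every $\sigma$.

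**Key words and phrases:** Conditional Inference, Law of the Iterated Logarithm, Microstructure Noise, Optimal Recovery, Spectral Estimators, Variance Estimation.

## 1. Introduction

Consider the observations

$$Y_{i,n}=\sigma W_{i/n}+\tau\epsilon_{i,n},\qquad i=1,\dots,n. \tag{1.1}$$

Here $W$ is a standard Brownian motion, the same for all $n$. The errors $\epsilon_{1,n},\dots,\epsilon_{n,n}$ are i.i.d. $\mathcal N(0,1)$ and independent of $W$, and $\sigma,\tau>0$ are unknown. The asymptotic minimax risk for $\sigma^2$ is $8v_n$, where

$$v_n:=\tau\sigma^3n^{-1/2}.$$

This goes back to Gloter and Jacod (2001), and Reiß (2011) extended it to time-varying volatility. Cai, Munk and Schmidt-Hieber (2010), CMS below, attained the bound with an explicit spectral estimator by treating (1.1) as a regression problem.

In regression, however, one does not average over the signal. Refining the grid in (1.1) gives more measurements of the same path, and $\sigma^2$ is a functional of that path. For an estimator $T=(T_n)$, with $T_n$ a Borel function of $Y_{1,n},\dots,Y_{n,n}$, we therefore study the *pathwise risk*

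$$R_n(T):=\mathrm E\big[(T_n-\sigma^2)^2\mid W\big].$$

How small can $R_n(T)$ be made for all large $n$, on almost every path?

A rough calculation suggests the answer. Put $L_n=\log\log n$. An average over the lowest $k\gg\sqrt n$ frequencies has noise variance of order $k^3/n^2$. Given the path it is biased, and by the law of the iterated logarithm its squared bias is infinitely often of order $L_n/k$. The efficient choice $k\asymp\sqrt n$ gives $n^{-1/2}L_n$. The choice $k\asymp\sqrt n\,L_n^{1/4}$ gives $n^{-1/2}L_n^{3/4}$.

We prove that no estimator improves on the latter order outside a null set of values of $\sigma$. We also prove that this order is incompatible with efficiency in the usual sense. In terms of almost sure upper limits, the results are as follows.

| Estimators | Pathwise risk divided by $v_n$ |
|---|---|
| CMS estimator | $10\,L_n$ |
| best with mean squared error $O(n^{-1/2})$ | $(32/\sqrt3)\,L_n^{3/4}(\log L_n)^{1/4}$ |
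| best of all | between $0.8\cdot2^{13/4}L_n^{3/4}$ and $2^{13/4}L_n^{3/4}$ |

The same method gives sharp conditional confidence bounds. If the noise is independent for different $n$, it also gives the best almost sure error bound, which has order $(n^{-1}\log n\log\log n)^{1/4}$.

The closest earlier work concerns particular procedures. Cox (1993) and Freedman (1999) showed that iterated-logarithm fluctuations of a signal drawn from a Gaussian prior destroy the frequentist coverage of credible balls. The first line of the table has the same cause. Sniekers and van der Vaart (2015) studied empirical Bayes estimators of the scale of a Brownian prior at a fixed regression function. Naslidnyk, Kanagawa, Karvonen and Mahsereci (2023) studied scale estimators for a fixed function observed without noise. We know of no earlier lower bound for the pathwise risk in (1.1). Iterated-logarithm lower bounds for i.i.d. data are due to Farrell (1964) and Duchi and Haque (2024). There the whole sample fluctuates, and no bias is traded against a variance.

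Several of our tools are borrowed. Balancing bias over a Hilbert ball against noise, and passing to a hardest one-dimensional family, follow Donoho (1994). The conflict between two risk requirements is of the kind found by Lepski (1990) and Brown and Low (1996). Our compromise estimator limits translation as in Efron and Morris (1971). The main additional step is Lemma B.1. It turns a lower bound under slightly perturbed path laws into one that holds infinitely often on almost every Brownian path.

Section 2 contains the estimators and the main theorems. Section 3 comments on computation and Section 4 on the scope of the results. The lemmas for the upper and lower bounds are in Appendices A and B, respectively.

*Notation:* We write $y=y_n=(2L_n)^{1/2}$ and often drop the index $n$. Further, $\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_r$ is the unconditional $L^r$ norm. A sequence $\rho_n$ is *negligible* if $\|\rho_n\|_r=O(n^{-1/3})$ for every $r$, uniformly for $(\sigma,\tau)$ in compact subsets of $(0,\infty)^2$. By Markov's inequality, Borel–Cantelli and Jensen's inequality, this implies

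$$\mathrm E\big[|\rho_n|^r\mid W\big]=O(n^{-0.3r})\quad\text{a.s., for every } r. \tag{1.2}$$

## 2. Estimators and Pathwise Bounds

Put

$$\omega_i=\frac{(2i-1)\pi}{2n+1},\qquad D_{li}=\frac{2\sin(l\omega_i)}{\sqrt{2n+1}},\qquad \lambda_i=\frac1{4n\sin^2(\omega_i/2)}.$$

As shown in CMS, $D$ is orthogonal and $Z=D^tY$ has independent coordinates $Z_i\sim\mathcal N(0,\sigma^2\lambda_i+\tau^2)$. Fix $0<b<1/20$ and let $k=[n^{1/2-b}]$ and $m=[n^{1/2+b}]$. We use their preliminary estimators

$$\hat\tau^2=\frac1{n-m}\sum_{i>m}Z_i^2,\qquad \bar\sigma^2=\frac1k\sum_{i\le k}\frac{Z_i^2-\hat\tau^2}{\lambda_i},$$

and set $\hat v_n=\hat\tau|\bar\sigma^2|^{3/2}n^{-1/2}$. For a deterministic $a=a_n\in[1/\log n,\log n]$ define

$$g_a(x)=\frac{a^2}{a^2+2x^2+x^4},\qquad T^a_n=\sum_{i=k+1}^m\hat w_i\,\frac{Z_i^2-\hat\tau^2}{\lambda_i}. \tag{2.1}$$

The weights $\hat w_i$ sum to one and are proportional to $g_a(\hat x_i)$, where $\hat x_i^2=\hat\tau^2/(\bar\sigma^2\lambda_i)$. If $\bar\sigma^2\le0$, any probability weights depending on $(\bar\sigma^2,\hat\tau^2)$ may be used. With this convention the CMS estimator is $T^1$.

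Lemma A.2 splits the error of $T^a$ into a function $B_n$ of the path, a conditionally centred term $N_n$ and a negligible remainder. The variances of $B_n$ and $N_n$ are asymptotically $p(a)v_n$ and $q(a)v_n$, where

$$p(a)=\frac{\sqrt2\,(2+3a)}{a\sqrt{1+a}},\qquad q(a)=\frac{\sqrt2\,a(2+a)}{\sqrt{1+a}},\qquad a^2p+q=4\sqrt2\,a\sqrt{1+a}. \tag{2.2}$$

In particular, the constant $8$ is the sum of $p(1)=5$ and $q(1)=3$.

Call $z=z_n$ a *level sequence* if it is a positive constant, or if $z_n\to\infty$ and $z_n^2=O(\log n)$. Let $a_n(z)$ be the unique solution of

$$\frac yz=a^2\sqrt{\frac{p(a)}{q(a)}}=a\sqrt{\frac{2+3a}{2+a}}. \tag{2.3}$$

It lies between $y/(\sqrt3z)$ and $y/z$, so it is admissible in (2.1) for large $n$. With $a=a_n(z)$ put

$$d_n(z):=\big(y\sqrt p+z\sqrt q\big)\sqrt{v_n}=z\,(a^2p+q)\sqrt{v_n/q}. \tag{2.4}$$

Then $d_n^2/v_n=16\sqrt2\,z^2a(1+a)^{3/2}/(2+a)$. This ratio tends to infinity and is $O(\log n)$. Moreover,

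$$\frac{d_n^2}{v_n}\sim\begin{cases}16\sqrt2\;3^{-3/4}\,y^{3/2}z^{1/2},&z/y\to0,\\[2pt] 8\sqrt2\,yz,&z/y\to\infty.\end{cases} \tag{2.5}$$

### 2.1. Quadratic Risk

Let $z_n^*=(\tfrac32\log L_n)^{1/2}$ and $a^*=a_n(z_n^*)$. By (2.5),

$$d_n(z_n^*)^2\sim\frac{32}{\sqrt3}\,v_nL_n^{3/4}(\log L_n)^{1/4}. \tag{2.6}$$

Define $T_n^*$ as the point nearest to $T_n^1$ in the interval

$$[T_n^{a^*}-\hat t,\;T_n^{a^*}+\hat t\,],\qquad \hat t=z_n^*\big(q(a^*)\hat v_n\big)^{1/2}.$$

**Theorem 1.** *For all $\sigma,\tau>0$, almost surely,*

*(i)* $\displaystyle\limsup_n\frac{R_n(T^1)}{v_nL_n}=10$,

*(ii)* $\displaystyle\limsup_n\frac{R_n(T^{a})}{v_nL_n^{3/4}}\le2^{13/4}$ *for $a=y_n$,*

*(iii)* $\displaystyle\limsup_n\frac{R_n(T^*)}{v_nL_n^{3/4}(\log L_n)^{1/4}}\le\frac{32}{\sqrt3}$.

*Moreover, $\mathrm E(T_n^*-\sigma^2)^2\sim8v_n$ uniformly on compact subsets of $(0,\infty)^2$.*

*Proof.* Lemmas A.2 and A.3(ii), together with (1.2), give almost surely

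$$R_n(T^a)^{1/2}=\big(B_n^2+(1+o(1))\,qv_n\big)^{1/2}+O(n^{-0.3}).$$

Now apply Lemma A.3(i). Part (i) follows from $y^2p(1)=10L_n$. Part (ii) follows from

$$y^2p(y)+q(y)=4\sqrt2\,y\sqrt{1+y}\sim2^{13/4}L_n^{3/4}.$$

For the rest of the proof take $z=z_n^*$, $a=a^*$ and $t=z\sqrt{qv_n}$. By Lemma A.2, $\hat t-t$ is negligible. Since $|T^*_n-\sigma^2|\le|T^a_n-\sigma^2|+\hat t$ and $z\to\infty$,

$$R_n(T^*)^{1/2}\le(1+o(1))\big(y\sqrt p+\sqrt q+z\sqrt q\big)\sqrt{v_n}\sim d_n(z).$$

With (2.6) this proves (iii).

Lemmas A.1 and A.2 show that $\mathrm E(T^1_n-\sigma^2)^2\sim8v_n$. It remains to prove that

$$|T_n^*-T_n^1|=(|T_n^a-T_n^1|-\hat t)_+$$

has second moment $o(v_n)$. In the notation of Lemma A.2, $T_n^a-T_n^1$ differs negligibly from $\Delta=\sum_i(w_i^a-w_i^1)U_i$. This is a sum of independent centred $\chi_1^2$ variables with coefficients $O(n^{-2/5})$. We have $p=O(1)$ and $q\asymp L_n^{3/4}z^{-3/2}$, so Lemma A.1 yields

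$$\operatorname{Var}\Delta\le\big(\sqrt{p+q}+\sqrt8\big)^2v_n\big(1+O(n^{-b/2})\big)=qv_n\big(1+O(L_n^{-1/4})\big).$$

Put $\mu=z/\sqrt{qv_n}$. Using $x_+^2\le\mu^{-2}e^{\mu x}$ and (A.2),

$$\mathrm E(|\Delta|-t)_+^2\le\mu^{-2}e^{-\mu t}\,\mathrm E\big(e^{\mu\Delta}+e^{-\mu\Delta}\big)\le\frac{2qv_n}{z^2}e^{-z^2/2+o(1)}.$$

Since $e^{-z^2/2}=L_n^{-3/4}$, the right side is $O(v_nz^{-7/2})=o(v_n)$. All these bounds are uniform on compact sets. □

The next theorem shows that (ii) has the best possible order, and that (iii) is sharp among estimators with mean squared error $O(n^{-1/2})$.

**Theorem 2.** *Fix $\tau>0$ and let $T$ be any estimator, possibly depending on $\tau$. For Lebesgue-almost every $\sigma>0$ the following hold.*

*(i) Almost surely,* $\displaystyle\limsup_n\frac{R_n(T)}{v_nL_n^{3/4}}\ge0.8\cdot2^{13/4}$.

*(ii) If $\mathrm E(T_n-\sigma^2)^2=O(n^{-1/2})$ at this $\sigma$, then almost surely*

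$$\limsup_n\frac{R_n(T)}{v_nL_n^{3/4}(\log L_n)^{1/4}}\ge\frac{32}{\sqrt3}.$$

We first describe the perturbed path laws used in all lower bounds. Write $s=\sigma^2$ and expand

$$X:=\sigma W=\sum_{i\ge1}\theta_i\varphi_i,\qquad \varphi_i(t)=\frac{\sqrt2\sin((i-\frac12)\pi t)}{(i-\frac12)\pi}.$$

Under the law $P_s$ of $X$, the $\theta_i$ are i.i.d. $\mathcal N(0,s)$. Let $X^{(n)}=(X(l/n))_{l\le n}$, and let $P^x$ be the law of $Y$ given $X^{(n)}=x$.

Call a sequence of integers $(n_j)$ *sparse* if $\log n_j=j(\log j)^2+O(1)$. Then $L_{n_j}\sim\log j$. The ratio $n_j/n_{j-1}$ is $n_j^{o(1)}$ but exceeds every power of $\log n_j$ for large $j$. Put $K_j=[\sqrt{n_j}\log n_j]$.

Fix a level sequence and take $n=n_j$. Write $d=d(s)$ for $d_n(z_n)$ at $\sigma^2=s$; it is a multiple of $s^{3/4}$. With $a=a_n(z_n)$, let

$$x_i=\frac{(i-\frac12)\pi\tau}{\sigma\sqrt n},\qquad g_i=g_a(x_i). \tag{2.7}$$

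For $|u|<1$ and $\vartheta\in\mathbb R^{K_{j-1}}$, let $Q_u=Q_{u;j,s,\vartheta}$ be the path law with independent coefficients

$$\begin{cases}\theta_i=\vartheta_i,& i\le K_{j-1},\\ \theta_i\sim\mathcal N\big(0,\,s+ud(1-g_i)\big),&K_{j-1}<i\le K_j,\\ \theta_i\sim\mathcal N(0,\,s+ud),&i>K_j.\end{cases} \tag{2.8}$$

We also write $Q_u$ for the resulting joint law of path and data. The quadratic variation under $Q_u$ is $s+ud$, but the low frequencies imitate the value $s$.

Summing over $K_{j-1}<i\le K_j$ and using $1-g_i=g_i(2x_i^2+x_i^4)/a^2$, we obtain from Lemma A.1, (2.3) and (2.4)

$$\frac{d^2}{2s^2}\sum g_i^2\sim y^2,\qquad \frac{d^2}{2s^2}\sum\frac{(1-g_i)^2}{2x_i^2+x_i^4}\sim z^2. \tag{2.9}$$

The first relation makes the imitation likely enough to occur infinitely often (Lemma B.1). The second limits what the data reveal about $u$ (Lemma B.2).

*Proof of Theorem 2.* We apply Lemma B.1 along any sparse sequence, with

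$$\psi_j(s,x)=\mathrm E^x\min\big\{4,\;(T_n-s)^2/d(s)^2\big\}.$$

The Lipschitz condition (B.1) holds because $1/d=O(n^{1/4})$ and the total variation distance between $P^x$ and $P^{x'}$ is at most $|x-x'|/\tau$. Note that $\psi_j(s,X^{(n)})\le R_n(T)/d^2$ and $d(s+ud)/d(s)\to1$. Let $\delta>0$ be small.

(i) Take $z=1/\sqrt3$. Donoho, Liu and MacGibbon (1990) showed that the minimax quadratic risk for a normal mean in $[-z,z]$, with unit variance, is at least $0.8\,z^2/(1+z^2)$. Hence the minimax risk for $u\in[-1,1]$ in the experiment $\mathcal N(uz,1)$ is at least $0.6$.

Estimators with values in $[-1,1]$ have uniformly Lipschitz risk functions. So the minimax risk over a suitable finite set $\mathcal U\subset(-1,1)$ is at least $0.6-\delta$.

Project $(T_n-s)/d$ onto $[-1,1]$ and regard it as an estimator of $u$. Lemma B.2(i) and the asymptotic minimax theorem give, for large $j$ and all $\vartheta$,

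$$\max_{u\in\mathcal U}\mathrm E_{Q_u}\psi_j(s+ud,X^{(n)})\ge0.6-2\delta.$$

By Lemma B.1, $\limsup R_n(T)/d_n^2\ge0.6$ almost surely, for almost every $s$. Finally, (2.5) gives $0.6\,d_n^2\sim0.8\cdot2^{13/4}v_nL_n^{3/4}$.

(ii) Take $z=z_n^*$, and let $S$ be the Borel set of those $s$ at which the mean squared error is $O(n^{-1/2})$. Put $E_j=\{|T_n-s|>\delta d\}$. For $s\in S$, Chebyshev's inequality and (2.6) show that $E_j$ has probability $o(L_n^{-3/4})$.

The law $Q_0$ is $P_s$ conditioned on its first $K_{j-1}$ coefficients. By Markov's inequality, $Q_0(E_j)\le L_n^{-3/4}$ with $P_s$-probability tending to one. On this event Lemma B.2(ii) gives $Q_u(E_j)=o(1)$ for $u=1-\delta$, and therefore

$$\mathrm E_{Q_u}\psi_j(s+ud,X^{(n)})\ge(1-2\delta)^2-o(1).$$

Apply Lemma B.1, let $\delta\downarrow0$ and use (2.6). □

### 2.2. Confidence Bounds

For a level sequence put $\alpha_n=1-\Phi(z_n)$. Define the larger conditional tail probability

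$$\pi_n(T,r)=\max\big\{\mathrm P(T_n-\sigma^2>r\mid W),\;\mathrm P(T_n-\sigma^2<-r\mid W)\big\}.$$

**Theorem 3.** *Let $z_n$ be a level sequence and $a=a_n(z_n)$. For all $\sigma,\tau,\delta>0$, almost surely,*

$$\pi_n\big(T^a,(1+\delta)d_n(z_n)\big)\le\alpha_n\quad\text{for all large }n.$$

*The same holds with $\hat v_n$ in place of $v_n$ in (2.4).*

*Proof.* By Lemma A.3(i), $|B_n|\le(1+\delta/2)y\sqrt{pv_n}$ for large $n$. An error exceeding $(1+\delta)d_n$ in a given direction then requires

$$\pm N_n>(1+\delta/2)z\sqrt{qv_n}\qquad\text{or}\qquad|\rho_n|>\delta d_n/2.$$

By (1.2), the second event has conditional probability $O(n^{-C})$ for every $C$, which is $o(\alpha_n)$. For the first event use Lemma A.3(ii). If $z$ is constant, its conditional probability tends to $1-\Phi((1+\delta/2)z)<\alpha_n$. If $z\to\infty$, the Chernoff bound gives

$$\exp\{-(1+\delta/2)^2z^2(1+o(1))/2\}=o(\alpha_n).$$

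Replacing $v_n$ by $\hat v_n$ changes $d_n$ by a negligible term, which can be added to $\rho_n$. □

The half-width $d_n$ cannot be reduced by any constant factor.

**Theorem 4.** *Fix $\tau>0$, an estimator $T$ (possibly depending on $\tau$), a level sequence and $\delta\in(0,1)$. For Lebesgue-almost every $\sigma$, almost surely,*

$$\pi_n\big(T,(1-\delta)d_n(z_n)\big)>\alpha_n\quad\text{for infinitely many }n.$$

*This remains true along any prescribed sparse sequence.*

*Proof.* Put $u=1-\delta/4$ and $\mathcal U=\{-u,u\}$.

First let $z$ be constant. Let $\chi$ equal $0$ on $(-\infty,1-\delta]$, equal $1$ on $[1-\delta/2,\infty)$, and be linear in between. Set

$$\psi_j(s,x)=\max_\pm\mathrm E^x\chi\big(\pm(T_n-s)/d(s)\big).$$

This satisfies (B.1), and $\psi_j(s,X^{(n)})\le\pi_n(T,(1-\delta)d)$. Lemma B.2(i) and the Neyman–Pearson lemma give, uniformly in $\vartheta$,

$$\begin{aligned}\max_\pm\mathrm E_{Q_{\pm u}}\psi_j(s\pm ud,X^{(n)})&\ge\tfrac12\big[Q_u(T_n\le s)+Q_{-u}(T_n>s)\big]\\&\ge1-\Phi(uz)-o(1).\end{aligned}$$

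Since $1-\Phi(uz)>1-\Phi(z)$, Lemma B.1 proves the claim.

Now let $z\to\infty$. Choose $u^2<c<c'<1$ and define

$$E(s)=\{|T_n-s|>(1-\delta/2)d(s)\},\qquad A_j=\big\{(s,x):P^x(E(s))>e^{-c'z^2/2}\big\}.$$

For the laws $\tilde Q_{\pm u}$ of Lemma B.2(iii), a change of measure given $X$ shows that

$$\tilde Q_{\pm u}\big(E(s\pm ud),\ (s\pm ud,X^{(n)})\notin A_j\big)\le o(1)+e^{(c-c')z^2/2}\to0.$$

For large $j$, at least one of the events $E(s+ud)$ and $E(s-ud)$ always occurs. The data have asymptotically the same law under $\tilde Q_u$ and $\tilde Q_{-u}$. Consequently

$$\sum_\pm Q_{\pm u}\big((s\pm ud,X^{(n)})\in A_j\big)\ge1-o(1).$$

Apply Lemma B.1 with $\gamma=1/3$ and $\psi_j=(1-\operatorname{dist}(\cdot,A_j))_+$, for the metric $n^{1/4}|s-s'|+|x-x'|$. For almost every $s$, almost surely, the point $(s,x)$ with $x=X^{(n)}$ lies infinitely often within distance one of some $(s',x')\in A_j$.

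Since $n^{-1/4}=o(d)$, we then have $E(s')\subset\{|T_n-s|>(1-\delta)d(s)\}$ for large $j$. The Neyman–Pearson lemma gives

$$P^x(E(s'))\ge\Phi\big(\Phi^{-1}(P^{x'}(E(s')))-1/\tau\big)\ge e^{-(c'+o(1))z^2/2}.$$

This eventually exceeds $2\alpha_n$, so one of the two tails exceeds $\alpha_n$. □

**Corollary 1.** *Suppose in addition that the noise vectors for different $n$ are independent given $W$. Fix $\tau$ and an estimator $T$, where as before $T_n$ uses only the $n$th sample. For almost every $\sigma$,*

$$\limsup_n\frac{(T_n-\sigma^2)^2}{v_n(\log n\log\log n)^{1/2}}\ge16\sqrt2\quad\text{a.s.}$$

*For $T^a$ with $a=a_n(z_n)$ and $z_n^2=2\log n+4L_n$, this upper limit is almost surely at most $16\sqrt2$, for all $\sigma,\tau$.*

*Proof.* The second assertion follows from Theorem 3, (2.5) and Borel–Cantelli, since $\sum\alpha_n<\infty$.

For the first, take $z_n^2=2(1-\delta)\log n$. Call $n$ bad if $\pi_n(T,(1-\delta)d_n)>\alpha_n$. Let $\nu_j=\lceil\exp(j(\log j)^2)\rceil$, and choose integers $n_j$ uniformly from $[\nu_j,2\nu_j)$, independently of everything else.

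By Theorem 4 and Fubini's theorem, for almost every $\sigma$ and almost every path, infinitely many $n_j$ are bad with probability one. Hence the proportions of bad integers in these blocks are not summable. On the $j$th block we have $\nu_j\alpha_n\ge1$ for large $j$, so

$$\sum_n\pi_n(T,(1-\delta)d_n)=\infty.$$

Apply the second Borel–Cantelli lemma given $W$, use (2.5), and let $\delta\downarrow0$. □

## 3. Computational Aspects

All estimators above need one fast sine transform and $O(n)$ further operations, so their cost is $O(n\log n)$. Equation (2.3) is a cubic in $a$ that involves only $n$ and the level. No likelihood is maximized, and no tuning constant depends on the unknown parameters.

## 4. Discussion

The exceptional null set of values of $\sigma$ cannot be removed, as a constant estimator shows. The one constant we have not determined exactly is the unconstrained one: Theorems 1(ii) and 2(i) differ by the factor $1.25$ from the bounded normal mean problem. Our proofs are restricted to constant $\sigma$ and Gaussian noise.

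Iterated logarithms grow slowly, so the table in Section 1 is not a prediction of large finite-sample gains. The dependence on the confidence level is stronger. Once $z$ is large compared with $y_n$, the optimal conditional half-width grows like $z^{1/2}$, whereas the usual half-width $z\sqrt{8v_n}$ grows like $z$. In that range (2.3) gives $a<1$, and the estimator should use fewer frequencies than the efficient one. At a fixed level it should use more.

## Appendix A. Lemmas for the Upper Bounds

Throughout, $a\in[1/\log n,\log n]$, the quantities $x_i$ and $g_i$ are as in (2.7), and

$$h=\frac{a\sigma\sqrt n}{\pi\tau\sqrt{1+a}},\qquad c=\frac1{1+a},\qquad f_c(t)=\frac1{1+2ct^2+(1-c)^2t^4}.$$

Then $g_i=f_c((i-\frac12)/h)$. Uniformly in $c\in[0,1]$, the function $f_c$ is decreasing, $f_c(t)\le\min\{1,1/(2t^2)\}$, and $|f_c'(t)|\le C(1+t)^{-3}$.

**Lemma A.1.** *Let all sums run over $K'<i\le K''$, where $K'=o(h)$ and $h=o(K'')$, and put $G=\sum g_i$. Then*

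$$G\sim\frac{\pi h}{2\sqrt2}=\frac{2\sigma^4a^2}{(a^2p+q)v_n},\qquad \frac{2\sigma^4}{G^2}\sum g_i^2\sim pv_n,$$

$$\frac{2\sigma^4}{G^2}\sum g_i^2(2x_i^2+x_i^4)\sim qv_n.$$

*The relative errors are $O((K'+1)/h+h/K'')$, uniformly on compact parameter sets.*

*Proof.* The standard integral

$$\int_0^\infty\frac{dt}{A+2ct^2+(1-c)^2t^4}=\frac{\pi}{2\sqrt A\,\big(2c+2(1-c)\sqrt A\big)^{1/2}}$$

and its derivative at $A=1$ give

$$\int f_c=\frac{\pi}{2\sqrt2},\qquad \int f_c^2=\frac{3-c}4\int f_c.$$

By monotonicity and the bound on $f_c$, the sums $\sum g_i$ and $\sum g_i^2$ equal $h$ times these integrals up to $O(K'+1+h^2/K'')$. Finally use $g_i^2(2x_i^2+x_i^4)=a^2g_i(1-g_i)$ and (2.2). □

In the next two lemmas, sums run over $k<i\le m$ unless indicated otherwise, and $w_i=w_i^a=g_i/G$. Put

$$e=D^t\epsilon,\qquad \xi_i=\sqrt2\int_0^1\cos((i-\tfrac12)\pi t)\,dW_t,\qquad U_i=\frac{Z_i^2-\tau^2}{\lambda_i}-\sigma^2.$$

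The $\xi_i$ are i.i.d. standard normal and do not depend on $n$.

**Lemma A.2.** *The difference $T_n^a-\sigma^2-\sum w_iU_i$ is negligible. So is $\rho_n=T_n^a-\sigma^2-B_n-N_n$, where*

$$B_n=\sigma^2\sum w_i(\xi_i^2-1),\qquad N_n=\sigma^2\sum w_i\big(2x_i\xi_ie_i+x_i^2(e_i^2-1)\big).$$

*Moreover, $\|\hat v_n^{1/2}-v_n^{1/2}\|_r=O(n^{-2/5})$ for every $r$, uniformly on compact parameter sets.*

*Proof.* The $U_i$ are independent and centred, with $\|U_i\|_r\le C_r(1+x_i^2)$. Since $\lambda_i\asymp n/i^2$, moment inequalities for independent sums give

$$\|\hat\tau^2-\tau^2\|_r=O(n^{-1/2}),\qquad \|\bar\sigma^2-\sigma^2\|_r=O(k^{-1/2}).$$

Thus, outside an event of probability $O(n^{-C})$ for every $C$, both preliminary estimators are within $n^{-1/5}$ of their targets. This proves the assertion on $\hat v_n$.

For $i\le m$ we have

$$x_i=O(n^b),\qquad \tau\lambda_i^{-1/2}=\sigma x_i\big(1+O(n^{2b-1})\big). \tag{A.1}$$

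Also $|\partial\log g_a/\partial\log x|\le4$. Hence $\hat w_i=w_i(1+O(n^{-1/5}))$ outside the same event. Now write

$$T_n^a-\sigma^2=\sum w_iU_i+\sum(\hat w_i-w_i)U_i+(\tau^2-\hat\tau^2)\sum\hat w_i/\lambda_i.$$

The last term is $O(n^{2b-1/2})$ in $L^r$. The weights $\hat w_i$ are independent of $U_{k+1},\dots,U_m$. By Lemma A.1, the middle term is therefore $O(n^{-1/5}\sqrt{(p+q)v_n})$ in $L^r$. Both terms are negligible.

Next, $Z_i/\sqrt{\lambda_i}=\sigma\xi_{i,n}+\tau\lambda_i^{-1/2}e_i$, where $\xi_{i,n}=\lambda_i^{-1/2}\sum_lD_{li}W_{l/n}$. Summation by parts gives

$$\xi_{i,n}=\sqrt{\frac{4n}{2n+1}}\sum_{l=1}^n\cos\big((l-\tfrac12)\omega_i\big)\big(W_{l/n}-W_{(l-1)/n}\big).$$

Comparing integrands, $\|\xi_{i,n}-\xi_i\|_r=O(i/n)$. With (A.1), each $U_i$ differs from

$$\sigma^2\big[\xi_i^2-1+2x_i\xi_ie_i+x_i^2(e_i^2-1)\big]$$

by $O(n^{2b-1/2})$ in $L^r$. Average with the weights $w_i$. □

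**Lemma A.3.** *Almost surely the following hold.*

*(i) $\limsup|B_n|/(y\sqrt{pv_n})\le1$, with equality if $a$ is constant.*

*(ii) $\mathrm E[N_n\mid W]=0$ and $\operatorname{Var}(N_n\mid W)\sim qv_n$. Uniformly for $|\mu|\le\log n$,*

$$\log\mathrm E\big[e^{\mu N_n/\sqrt{qv_n}}\mid W\big]=(1+o(1))\mu^2/2.$$

*Proof.* (i) Put $M(t)=\sum_{1\le i\le t}(\xi_i^2-1)$ and $M_h(t)=M(ht)/\sqrt{4h\log\log h}$. We use the theorem of Strassen (1964). Almost surely, as $h\to\infty$, the family $M_h$ is asymptotically relatively compact for locally uniform convergence. Its cluster set consists of the absolutely continuous $F$ with $F(0)=0$ and $\int_0^\infty F'^2\le1$.

The ordinary law of the iterated logarithm also gives $|M_h(t)|\le C(W)(1+t)$ for large $h$. Summation by parts yields

$$\sum_{i\ge1}g_i(\xi_i^2-1)=-\int_0^\infty M(ht+\tfrac12)f_c'(t)\,dt.$$

Along any subsequence on which $c\to c_0$ and $M_h\to F$, the right side divided by $\sqrt{4h\log\log h}$ tends to $\int F'f_{c_0}$, by dominated convergence. The absolute value of this limit is at most $(\int f_{c_0}^2)^{1/2}$. For constant $a$ the bound is attained, since $h_{n+1}/h_n\to1$.

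Again by summation by parts, the terms with $i\le k$ contribute $O(\sqrt k\log k)$, and those with $i>m$ contribute $O(h^2m^{-3/2}\log m)$. Both are $o(\sqrt h)$. Now use $\log\log h\sim L_n$ and Lemma A.1.

(ii) The conditional variance is $\sigma^4\sum w_i^2(4x_i^2\xi_i^2+2x_i^4)$, whose mean is asymptotically $qv_n$. Each term $w_i^2(2x_i^2+x_i^4)=a^2g_i(1-g_i)/G^2$ is a fraction $O(1/h)$ of the sum of these terms. The relative fluctuation of the conditional variance is thus $O(h^{-1/2})$ in every $L^r$. By Borel–Cantelli it tends to zero almost surely.

For $N=\sum(b_ie_i+c_i(e_i^2-1))$ with fixed coefficients and $|\mu|\max|c_i|\le1/4$,

$$\begin{aligned}\log\mathrm Ee^{\mu N}&=\sum\Big[\frac{\mu^2b_i^2}{2(1-2\mu c_i)}-\frac12\log(1-2\mu c_i)-\mu c_i\Big]\\&=\frac{\mu^2}2\operatorname{Var}(N)\big(1+O(|\mu|\max|c_i|)\big).\end{aligned} \tag{A.2}$$

Apply this to $N_n/\sqrt{qv_n}$ given $W$, for which $\max|c_i|=O(h^{-1/2})$. □

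## Appendix B. Lemmas for the Lower Bounds

Fix $\tau$, a sparse sequence and a level sequence. We write $n=n_j$ and use the laws $Q_u$ of (2.8). The indices $K_{j-1}<i\le K_j$ are called the *middle block*.

**Lemma B.1.** *Let $\psi_j:(0,\infty)\times\mathbb R^{n}\to[0,4]$ satisfy, for $s,s'$ in each compact set,*

$$|\psi_j(s,x)-\psi_j(s',x')|\le C\big(n^{1/4}|s-s'|+|x-x'|\big), \tag{B.1}$$

*with $C$ independent of $j$. For a finite set $\mathcal U\subset(-1,1)$ put*

$$V_j(s,\vartheta)=\max_{u\in\mathcal U}\mathrm E_{Q_u}\psi_j\big(s+ud(s),X^{(n)}\big).$$

*Let $\gamma>0$, and let $S$ be a Borel set such that*

$$P_s\big(V_j(s,\theta_1,\dots,\theta_{K_{j-1}})\ge\gamma\big)\to1\quad\text{for every }s\in S.$$

*Then, for Lebesgue-almost every $s\in S$, we have $\limsup_j\psi_j(s,X^{(n_j)})\ge\gamma$ almost surely under $P_s$.*

*Proof.* We may assume that $S\subset J=[2^l,2^{l+1})$ for an integer $l$. Let $\Pi$ be the law under which $s$ is uniform on $J$ and $X\sim P_s$ given $s$. Let $I_j$ be the dyadic interval containing $s$ whose length is the largest power of two not exceeding $n_j^{-1/4}/\log n_j$. For large $j$, the $\sigma$-fields

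$$\mathcal F_j=\sigma(I_j,\theta_1,\dots,\theta_{K_j})$$

increase, and together they determine $s$. Fix $\delta\in(0,\gamma)$.

*Step 1: reduction to events in $\mathcal F_j$.* Define

$$\bar\psi_j(s,\theta)=\mathrm E_s\big[\psi_j(s,X^{(n)})\mid\theta_1,\dots,\theta_{K_j}\big].$$

The part of $X^{(n)}$ integrated out is $\sqrt s$ times a Gaussian vector of expected squared length $O(n/K_j)$. By (B.1), $\bar\psi_j$ is $O(n^{1/4})$-Lipschitz in $s$, so its oscillation on $I_j$ tends to zero.

For each fixed $N$, martingale convergence applied to $\sup_{j\ge N}\psi_j$ gives $\limsup\bar\psi_j\le\sup_{j\ge N}\psi_j$. Hence $\limsup\bar\psi_j\le\limsup\psi_j$ almost surely. It therefore suffices to show that the events

$$C_j=\Big\{\sup_{s'\in I_j}\bar\psi_j(s',\theta)\ge\gamma-\delta\Big\}\in\mathcal F_j$$

occur infinitely often, almost surely on $\{s\in S\}$. By Lévy's conditional Borel–Cantelli lemma, this follows from

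$$\sum_j\Pi(C_j\mid\mathcal F_{j-1})=\infty\quad\text{a.s. on }\{s\in S\}. \tag{B.2}$$

*Step 2: the probability of the perturbation.* Suppose that $V_j(s,\vartheta)\ge\gamma$, with the maximum attained at $u$, and put $s'=s+ud(s)$. Beyond $K_j$, the laws $Q_u$ and $P_{s'}$ agree. Thus $\mathrm E_{Q_u}\bar\psi_j(s',\theta)\ge\gamma$, which implies

$$Q_u\big(\bar\psi_j(s',\theta)\ge\gamma-\delta\big)\ge\delta/4.$$

Under $Q_u$, the log-density of $Q_u$ with respect to $P_{s'}(\cdot\mid\vartheta)$ equals

$$-\frac12\sum\big[\log(1-r_i)+r_i\zeta_i^2\big],\qquad r_i=udg_i/s'.$$

Here the sum is over the middle block and the $\zeta_i$ are i.i.d. standard normal. By (2.9) and $y^2\sim2\log j$, this log-density has mean $(u^2+o(1))\log j$ and variance $O(\log j)$. Choose $c$ with $\max_{\mathcal U}u^2<c<1$. Chebyshev's inequality and a change of measure give, for large $j$ and uniformly in $s\in J$ and $\vartheta$,

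$$P_{s'}\big(\bar\psi_j(s',\theta)\ge\gamma-\delta\mid\vartheta\big)\ge j^{-c}. \tag{B.3}$$

*Step 3: averaging over $s$.* Write $K=K_{j-1}$ and $I=I_{j-1}$. Given $\mathcal F_{j-1}$, the density of $s$ at $r\in I$ is proportional to $r^{-K/2}\exp(-\sum_{i\le K}\theta_i^2/2r)$. By the law of the iterated logarithm, the oscillation of its logarithm on $I$ is almost surely

$$O\big(|I|\sqrt{K\log\log K}+K|I|^2\big)=o(1).$$

So this density is eventually within a factor two of the uniform density on $I$.

Let $\beta_j=\Pi(s\in S,\ V_j\ge\gamma\mid\mathcal F_{j-1})$. There is one $u\in\mathcal U$ that attains $V_j(s,\vartheta)\ge\gamma$ on a subset of $I$ of relative Lebesgue measure at least $\beta_j/(2|\mathcal U|)$.

The map $s\mapsto s+ud(s)$ has derivative $1+o(1)$. It moves points by $o(|I|)$, because $n_j/n_{j-1}$ exceeds every power of $\log n_j$. The image of the subset therefore meets $I$ in relative measure at least $\beta_j/(2|\mathcal U|)-o(1)$. Integrating (B.3) over this image gives, almost surely for large $j$,

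$$\Pi(C_j\mid\mathcal F_{j-1})\ge j^{-c}\Big(\frac{\beta_j}{4|\mathcal U|}-o(1)\Big). \tag{B.4}$$

*Step 4: divergence.* The hypothesis and martingale convergence give $\beta_j\to\mathbf 1_{\{s\in S\}}$ in $L^1(\Pi)$. Suppose that $\sum_jj^{-c}\mathbf 1_{\{\beta_j\ge1/2\}}$ were bounded on an event $A\subset\{s\in S\}$ of positive probability. Then

$$\sum_jj^{-c}\,\Pi(A,\ \beta_j\ge1/2)<\infty.$$

This is impossible, because the probabilities tend to $\Pi(A)>0$ and $c<1$. Thus (B.4) implies (B.2). Let $\delta\downarrow0$ and apply Fubini's theorem. □

**Lemma B.2.** *There is an enlarged observation $\tilde Y$, of which $Y$ is a function, such that the following hold for each fixed $s$, uniformly in $\vartheta$.*

*(i) If $z$ is constant, the experiments formed by the laws of $\tilde Y$ under $Q_u$, $|u|<1$, converge to the experiment $\mathcal N(uz,1)$.*

*(ii) If $z=z_n^*$ and events $E_j$ determined by $Y$ satisfy $Q_0(E_j)\le L_n^{-3/4}$, then $Q_u(E_j)\to0$ for every $|u|<1$.*

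*(iii) Let $z\to\infty$, $0<|u|<1$ and $c>u^2$. There is a law $\tilde Q_u$ of $(X,\tilde Y)$ with path marginal $Q_u$ and two further properties. Its $\tilde Y$-marginal is within total variation distance $o(1)$ of a law that does not depend on $u$. The density of its conditional law of $\tilde Y$ given $X$, with respect to the true conditional law, is at most $e^{cz^2/2}$ with $\tilde Q_u$-probability tending to one.*

*Proof.* Let $\zeta$ be an independent standard normal variable. Put $Y'=Y_{n,n}-\tau\zeta$ and $Y''=Y_{n,n}+\tau\zeta$. Given $X$, these are independent $\mathcal N(X(1),2\tau^2)$ variables. For $i\le n$ define

$$\tilde Z_i=\sqrt{\frac2n}\Big[\sum_{l<n}\sin\big((i-\tfrac12)\pi l/n\big)Y_{l,n}+\tfrac12\sin\big((i-\tfrac12)\pi\big)Y''\Big],$$

and let $\tilde Y=(\tilde Z,Y')$. The sine vectors are orthogonal with squared norm $n/2$ when the last coordinate has weight $1/2$. Hence $\tilde Y$ determines $Y$, and

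$$\tilde Z_i=\mu_i+\tau e_i,\qquad \mu_i=\sqrt{\kappa_i}\,\theta_i+\sum_{l\in\mathcal A_i}\pm\sqrt{\kappa_l}\,\theta_l,\qquad \kappa_l=\frac n{(l-\frac12)^2\pi^2}.$$

Here the $e_i$ are i.i.d. standard normal and independent of $(X,Y')$. The set $\mathcal A_i$ consists of the indices $l$ with $l-\frac12=2rn\pm(i-\frac12)$ for some integer $r\ge1$. These sets are disjoint, and $\sum_{l\in\mathcal A_i}\kappa_l=O(1/n)$. In particular, the $\tilde Z_i$ are independent under $Q_u$. Note also that $x_i^2=\tau^2/(s\kappa_i)$.

We simplify the law of $\tilde Y$ under $Q_u$ in three steps. Recall that products of normal laws with equal means and variance ratios $1+r_i$, $|r_i|\le1/2$, are at total variation distance $O((\sum r_i^2)^{1/2})$.

- Replace $X(1)$ in $Y'$ by the constant $\sum_{i\le K_{j-1}}\vartheta_i\varphi_i(1)$. This costs $O(K_{j-1}^{-1/2})$.
- Delete the sums over $\mathcal A_i$. This costs $O(n^{-1/2})$.
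- For $i>K_j$, replace the variance $s+ud$ of $\theta_i$ by $s$. This costs $O((d^2n^2/K_j^3)^{1/2})=O(1/\log n)$.

The law of $\tilde Y$ is thus within $O(1/\log n)$ of a product law $\tilde P_u$. Its factors outside the middle block do not depend on $u$. In the middle block they are

$$\mathcal N\big(0,(s\kappa_i+\tau^2)(1+u\eta_i)\big),\qquad \eta_i=\frac{d(1-g_i)}{s(1+x_i^2)}.$$

In cases (i) and (ii) we have $a\to\infty$. Then $\frac12\sum\eta_i^2\sim z^2$ by (2.9). Indeed, replacing $2x_i^2+x_i^4$ by $(1+x_i^2)^2$ changes the second sum in (2.9), which has order $h/a^2$, by

$$a^{-2}\sum\frac{g_i(1-g_i)}{(1+x_i^2)^2}=O(\sqrt n/a^2)=o(h/a^2).$$

Moreover, $\max\eta_i\to0$.

(i) Under $\tilde P_0$, with i.i.d. standard normal $\zeta_i$,

$$\log\frac{d\tilde P_u}{d\tilde P_0}=\frac u2\sum\eta_i(\zeta_i^2-1)-\frac{u^2z^2}2+o_P(1).$$

The central limit theorem proves the claim.

(ii) For large $j$ we have $\tilde P_0(E_j)\le L_n^{-3/4}+O(1/\log n)\le2e^{-z^2/2}$. Under $\tilde P_u$, the log-likelihood ratio has mean $(u^2+o(1))z^2/2$ and variance $O(z^2)$. For $u^2<c<1$ it follows that

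$$\tilde P_u(E_j)\le o(1)+2e^{(c-1)z^2/2}\to0.$$

(iii) Draw $X$ from $Q_u$. Keep the true conditional law of $\tilde Y$, except that in the middle block we set

$$\tilde Z_i=(1-b_i)\mu_i+\tau\sqrt{1-b_i}\,e_i,\qquad b_i=\frac{ud(1-g_i)}{s(2+x_i^2)}.$$

We have $\operatorname{Var}\mu_i=\kappa_i(s+ud(1-g_i))+O(1/n)$ and $b_i(2s\kappa_i+\tau^2)=\kappa_iud(1-g_i)$. The first-order terms therefore cancel, and

$$\operatorname{Var}\tilde Z_i=(s\kappa_i+\tau^2)\big(1+O(d^2+1/n)\big).$$

Since $K_j(d^2+1/n)^2\to0$, the simplifications above show that the law of $\tilde Y$ is within $o(1)$ of $\tilde P_0$.

Under $\tilde Q_u$, the conditional log-density equals

$$\sum\Big[-\frac12\log(1-b_i)-\frac{b_ie_i^2}2+\frac{b_i^2\mu_i^2}{2\tau^2}-\frac{b_i\sqrt{1-b_i}\,\mu_ie_i}{\tau}\Big].$$

In the middle block, $\operatorname{Var}\mu_i\sim\tau^2/x_i^2$ uniformly. By (2.9), the mean of the log-density is

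$$(1+o(1))\sum b_i^2\Big(\frac14+\frac1{2x_i^2}\Big)=(1+o(1))\frac{u^2d^2}{4s^2}\sum\frac{(1-g_i)^2}{2x_i^2+x_i^4}\sim\frac{u^2z^2}2.$$

Its variance is $O\big(\sum(b_i^2+b_i^2/x_i^2+b_i^4/x_i^4)\big)$. This is $O(z^2)$, because $b_i^2/x_i^2\le d^2/(s^2a^2)\to0$. Chebyshev's inequality completes the proof. □
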